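\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Worst-case critical dimensions for the variational Bernstein--von Mises theorem with latent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan, Xu and Wang (2025) state a Bernstein--von Mises theorem for variational Bayes (VB) with $p$ parameters and $n$ observations under the condition $p^3=o(n)$. For exact posteriors in several standard models, this condition has been relaxed to $p^2=o(n)$. We show that no general relaxation is possible for VB with local latent variables. We study Gaussian mean-field VB in well-specified i.i.d.\ models with $p^2=o(n)$, under global smoothness, moment, identifiability and prior conditions, when the complete-data information has bounded diagonal. The squared total variation error of the normal approximation, with the complete-data covariance, is $O_P(\kappa p^2/n)$. Here $\kappa\lesssim p$ is the largest ratio of complete to observed information. For every observed model in this class and $p\to\infty$, we construct latent variables that attain the bound with $\kappa\asymp p$. The worst-case critical dimension is therefore exactly $n^{1/3}$. It becomes exactly $n^{2/5}$ if the normal approximation may be recentered arbitrarily. Both thresholds occur in a random-effects model whose exact posterior is a product Gaussian in every dimension.
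\end{abstract}

\section{Introduction}

Variational Bayes (VB) replaces a posterior distribution by its closest approximation in a tractable family \citep{Blei}. It is used mainly for large models with latent variables, so it matters how many parameters its large-sample theory can accommodate.

In fixed dimension the theory is well developed. \citet{WB} studied asymptotic normality of VB posteriors in general parametric models. \citet{WT} showed that VB intervals are too short in the presence of missing data. \citet{HY} proved that the mean-field posterior is close to a normal law centered at the maximum likelihood estimator, with precision given by the diagonal of the complete-data information. \citet{ZY} extended this to misspecified models. One observed model has many latent variable representations. The choice among them affects the speed of the EM algorithm \citep{MvD} and the quality of VB \citep{TN}. By the result of Han and Yang, however, it does not affect the limit law of the VB estimator in regular models of fixed dimension.

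In growing dimension, the maximum likelihood estimator is asymptotically normal in regular models when $p^2/n$ is small, in some cases up to logarithms \citep{Portnoy,HS,Spok}. For the exact posterior, \citet{Spok} required $p^3=o(n)$, and \citet{PS} gave an example without latent variables in which this order is critical. \citet{Kat}, building on \citet{KGB}, showed that $p^2=o(n)$ suffices for generalized linear models, up to a model-dependent coefficient. Dimension-dependent bounds for variational approximations without local latent variables appear in \citet{KR} and \citet{Sheng}. With categorical local latent variables, \citet{ZMS} obtained tight bounds on the joint Kullback--Leibler (KL) error of mean-field VB in topic and network models.

\citet{YXW} consider general latent variable models in growing dimension. They state asymptotic normality of the VB posterior and the VB estimator when $p^3=o(n)$. Their argument follows \citet{Spok}, so one would expect the condition to improve to $p^2=o(n)$. We show that it does improve for their VB bridge, in which the latent variables are integrated out, and that it does not improve for the VB posterior.

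Let $(x_i,z_i)$, $i=1,\ldots,n$, be i.i.d.\ with positive density $f(x,z\mid\theta_0)$, where $\theta_0\in\R^p$ and only $x=\{x_i\}_{i=1}^n$ is observed. Let $\nu$ be the prior density and $\Pi$ the posterior of $\theta$. VB maximizes
\begin{equation}\label{elbo}
\operatorname{ELBO}(q,q_1,\ldots,q_n)=\log f(x)-\KL(q\|\Pi)-\sum_{i=1}^n\E_q\KL\{q_i\|f(\cdot\mid x_i,\theta)\}
\end{equation}
over Gaussian laws $q(\theta)$ with diagonal covariance and arbitrary laws $q_i(z_i)$. The optimal $q^*$ is the VB posterior, and its mean $\hat\theta_n^*$ is the VB estimator. Let $V$ and $J$ be the observed and complete-data information matrices of one observation, and put
\[
\kappa=\lambda_{\max}(V^{-1}J).
\]
Then $1-1/\kappa$ is the largest fraction of missing information, which is the local convergence rate of the population EM algorithm \citep{DLR}.

Suppose that $p^2=o(n)$ and that Conditions (A1)--(A5) of Section \ref{sec:pre} hold. These are i.i.d.\ versions of the conditions of \citet{YXW}, with a strongly log-concave prior, a well-conditioned $V$, and a bound on the diagonal of $J$. They imply $\kappa\lesssim p$. Our results are as follows.
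\begin{itemize}
\item[(1)] The squared total variation (TV) distance between the VB posterior and the normal approximation of Han and Yang, centered at the linearized efficient estimator, is $O_P(\kappa p^2/n)$. With the best possible center it is $O_P(p^2/n+\kappa^2p^3/n^2)$.
\item[(2)] For every observed model satisfying the conditions, and every order of $\kappa$ with $1\ll\kappa\lesssim p$, there are latent variables for which the first rate is attained. For these latent variables, the second distance vanishes only if $\kappa^2p^3=o(n^2)$.
\item[(3)] Hence the worst-case critical dimension is $n^{1/3}$ for both the Bernstein--von Mises theorem and the central limit theorem for $\hat\theta_n^*$. After recentering it is $n^{2/5}$.
\item[(4)] In a Gaussian random-effects model, finite-sample bounds show that the bias persists when $q(\theta)$ is unrestricted. They also show that without the bound on the diagonal of $J$, no polynomial growth condition on $p$ ensures the central limit theorem.
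\end{itemize}
The last example also shows that two statements of \citet{YXW} need to be modified; see Remark \ref{rem:source}.

Section \ref{sec:pre} gives the conditions and preliminary expansions. Section \ref{sec:bridge} treats the VB bridge and introduces the construction. Section \ref{sec:main} contains the upper and lower bounds, Section \ref{sec:app} the random-effects model, and Section \ref{sec:con} a short discussion. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the maximum norm, $1_p$ for the vector of ones, and $\Phi$ for the standard normal distribution function. For a random variable, $\|X\|_{\psi_1}=\inf\{t>0:\E e^{|X|/t}\le2\}$. The symbol $\E$ denotes expectation under $\theta_0$, $\E_q$ integration over $\theta\sim q$, and $P_n$ the average over the pairs $(x_i,z_i)$.

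The dimension, model, prior and $\theta_0$ may all depend on $n$. The positive constants $C$ and $c$, and those implicit in $\lesssim$ and $\asymp$, do not. Throughout,
\[
\delta=\theta-\theta_0,\qquad r=\sqrt{p/n}.
\]

We take the latent space to be Polish. A maximizer of \eqref{elbo} then exists, because the sublevel sets of the KL divergence to the joint posterior are weakly compact and the variational family is closed in each of them. All results apply to any measurable choice of maximizer.

\subsection{The information matrices}

Let $m(\theta)=\log f(x_1\mid\theta)$ and $k(\theta)=\log f(z_1\mid x_1,\theta)$. A subscript $i$ refers to the $i$th observation. We assume that both functions are twice continuously differentiable on $\R^p$, with integrable Hessians. For $g\in\{m,k\}$, put $s_g=\nabla g(\theta_0)$ and $H_g=-\E\nabla^2g(\theta_0)$. Define
\[
V=H_m,\quad U=H_k,\quad J=V+U,\quad D=\diag(J),\quad \Delta_n=\sqrt n\,V^{-1}P_ns_m.
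\]
Thus $U$ is the missing information. The following conditions involve a constant $K\ge1$ that does not depend on $n$.

\begin{enumerate}[label=(A\arabic*)]
\item For $g\in\{m,k\}$, all $\theta$ and all unit vectors $u,u'$,
\[
\big\|u^\top\{\nabla^2g(\theta)-\E\nabla^2g(\theta)\}u'\big\|_{\psi_1}\le K.
\]
\item For $g\in\{m,k\}$ and all $\theta,\theta'$, $\|\E\nabla^2g(\theta)-\E\nabla^2g(\theta')\|\le K\|\theta-\theta'\|$.
\item $K^{-1}I_p\preceq V\preceq KI_p$, and $\E\{m(\theta_0)-m(\theta)\}\ge\|\theta-\theta_0\|^2/K$ for all $\theta$.
\item $K^{-1}I_p\preceq-\nabla^2\log\nu\preceq KI_p$ on $\R^p$, and $\|\nabla\log\nu(\theta_0)\|\le Kp^{3/4}$.
\item $\max_jJ_{jj}\le K$.
\end{enumerate}

In the numbering of \citet{YXW}, (A1) corresponds to (C3) and (C7) with their regular scaling $n^{-1/2}$. Condition (A2) corresponds to (C1) and (C8) with exponent one, and the second part of (A3) to (C4) with quadratic growth. Condition (A4) strengthens their prior condition and allows the standard Gaussian prior when $\|\theta_0\|\lesssim p^{3/4}$.

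Condition (A5) says that the variances $1/(nJ_{jj})$ of the limiting normal law are of order $1/n$. Their Corollary 3 places the same bound on $V_{jj}$.

We call the observed model and prior \emph{regular} if (A3) and (A4) hold, and (A1) and (A2) hold for $g=m$.

\begin{lemma}\label{lem:score}
Under (A1) and (A2), for $g\in\{m,k\}$ we have $\E s_g=0$, $\operatorname{Var}(s_g)=H_g$, and
\[
\|u^\top s_g\|_{\psi_1}\le C\{u^\top(H_g+I_p)u\}^{1/2}\quad\text{for all }u\in\R^p.
\]
\end{lemma}

In particular $U\succeq0$. Under (A1)--(A5), therefore,
\begin{equation}\label{kappa}
1\le\kappa\asymp1+\|U\|\le\tr(U+I_p)\lesssim p.
\end{equation}

\subsection{A uniform expansion of the gradient}

As in the Fisher expansion of \citet{Spok}, we control the gradient of the remainder. Define
\[
R_g(\delta)=g(\theta_0+\delta)-g(\theta_0)-\delta^\top s_g+\tfrac12\delta^\top H_g\delta,\qquad R_g^\circ=R_g-\E R_g,
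\]
and the weight $\omega(\delta)=(r+\|\delta\|)\log^2(e+\|\delta\|/r)$.

\begin{lemma}\label{lem:chain}
Assume (A1), (A2) and $p^2\le n$. For $g\in\{m,k\}$, let
\[
\Gamma_i=\sup_\delta\frac{\|\nabla R^\circ_{g,i}(\delta)\|}{\omega(\delta)},\quad
A=\sup_\delta\frac{\|P_n\nabla R^\circ_g(\delta)\|}{\omega(\delta)},\quad
B=\sup_{\delta,\,\|u\|\le1}\frac{[P_n\{u^\top\nabla R^\circ_g(\delta)\}^2]^{1/2}}{\omega(\delta)},
\]
where $\delta$ ranges over $\R^p$. Then $\|\Gamma_i\|_{\psi_1}\le Cp$, $\E A\le Cr$ and $\E B^4\le C$.
\end{lemma}

\begin{lemma}\label{lem:loc}
Under (A1)--(A5), if $p^2=o(n)$, then $\E_{q^*}\|\theta-\theta_0\|^2=O_P(p/n)$.
\end{lemma}

\section{The VB bridge and the variational gap}\label{sec:bridge}

\subsection{The VB bridge}

Since the $q_i$ are unrestricted, the VB ideal posterior of \citet{WB} and \citet{YXW} is $\Pi$. The VB bridge $q^\ddagger$ minimizes $\KL(q\|\Pi)$ over Gaussian product laws. Let $\hat\theta_n^\ddagger$ be its mean.

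\begin{theorem}\label{thm:bridge}
For a regular observed model and prior, if $p^2=o(n)$, then
\[
\|\sqrt n(\hat\theta_n^\ddagger-\theta_0)-\Delta_n\|^2+
\left\|q^\ddagger-N\Big(\theta_0+\frac{\Delta_n}{\sqrt n},\frac{\diag(V)^{-1}}n\Big)\right\|_{\rm TV}^2=O_P\Big(\frac{p^2}n\Big).
\]
\end{theorem}

\textit{Proof of Theorem \ref{thm:bridge}.} Apply Theorem \ref{thm:upper} below to the model without latent variables, for which $k=0$, $J=V$ and $\kappa=1$.

\medskip
For fixed $q$, the optimal local factor in \eqref{elbo} is $q_i\propto\exp\{\E_qk_i(\theta)\}$. Hence $q^*$ minimizes $\KL(q\|\Pi)+G(q)$, where
\begin{equation}\label{gap}
G(q)=-\sum_{i=1}^n\log\int\exp\{\E_q\log f(z\mid x_i,\theta)\}\,dz\ge0.
\end{equation}
This profile formula is Lemma 1 of \citet{HY}. By Theorem \ref{thm:bridge}, any failure of VB below dimension $\sqrt n$ has to come from the gap $G$.

\subsection{Latent variables with an explicit gap}

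Take any observed model and a vector $a\in\R^p$. Given $\theta$, let $z_i=(w_i,\ell_i,y_i)$ be independent of $x_i$, with
\begin{equation}\label{aug}
w_i\sim N(a^\top\theta,1),\quad
\ell_i\mid w_i\sim\operatorname{Bernoulli}\Big(\frac{1+\sin w_i}2\Big),\quad
y_i\mid w_i,\ell_i\sim N\Big(\theta,\frac{I_p}{1+\ell_i}\Big).
\end{equation}
This changes neither the likelihood, the posterior of $\theta$, nor the VB bridge. The label $\ell_i$ equals one with probability $\rho(a^\top\theta)$, where
\[
\rho(t)=\tfrac12\big(1+e^{-1/2}\sin t\big).
\]

\begin{lemma}\label{lem:gap}
Attach \eqref{aug} to a regular observed model and prior. For every $a$, Conditions (A1)--(A4) hold with constant $K+3$, and
\[
U=aa^\top+\{1+\rho(a^\top\theta_0)\}I_p,\qquad\kappa\asymp1+\|a\|^2.
\]
If $\|a\|_\infty\le1$, then (A5) also holds with constant $K+3$. For every law $q$ with mean $\vartheta$ and covariance $\Sigma$,
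\begin{equation}\label{explicit}
G(q)=\frac n2(a^\top\Sigma a+\tr\Sigma)-n\log\big\{1-\rho(a^\top\vartheta)(1-e^{-\tr\Sigma/2})\big\}.
\end{equation}
\end{lemma}

\begin{remark}
Formula \eqref{explicit} suggests the size of the bias. When $\tr\Sigma\asymp p/n$, its last term is a penalty of order $p$ that depends on $a^\top\vartheta$. The gradient of this penalty has order $p\|a\|\asymp p\sqrt\kappa$, while the log-likelihood has curvature of order $n$. The VB mean should therefore move by about $p\sqrt\kappa/n$. For $a=1_p$, every entry of $J$ is bounded, yet this shift exceeds $n^{-1/2}$ once $p^3\gg n$.
\end{remark}

\section{Critical dimensions of the VB posterior}\label{sec:main}

We measure the error of the normal approximation in two ways:
\[
d_n=\left\|q^*-N\Big(\theta_0+\frac{\Delta_n}{\sqrt n},\frac{D^{-1}}n\Big)\right\|_{\rm TV},\qquad
\tilde d_n=\inf_{\vartheta\in\R^p}\left\|q^*-N\Big(\vartheta,\frac{D^{-1}}n\Big)\right\|_{\rm TV}.
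\]
The second allows any center, including any bias-corrected one.

\begin{theorem}[Upper bounds]\label{thm:upper}
Under (A1)--(A5), if $p^2=o(n)$, then
\[
\|\sqrt n(\hat\theta_n^*-\theta_0)-\Delta_n\|^2+d_n^2=O_P\Big(\frac{\kappa p^2}n\Big),\qquad
\tilde d_n^{\,2}=O_P\Big(\frac{p^2}n+\frac{\kappa^2p^3}{n^2}\Big).
\]
\end{theorem}

\textit{Proof sketch of Theorem \ref{thm:upper}.} We compare $q_i^*$ with the exact conditional law of $z_i$ at $\hat\theta_n^*$, under which the conditional score has mean zero. Their log-densities differ by $O_P(p/n)$ in mean square, up to a constant. The score has standard deviation at most of order $\sqrt\kappa$ in each direction. Inserting these bounds into the stationarity equations controls first the mean and then the variances.

\begin{theorem}[Lower bounds]\label{thm:lower}
Attach \eqref{aug} to any regular observed model and prior. Suppose that
\begin{equation}\label{adm}
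p^2=o(n),\qquad\|a\|_\infty\le1,\qquad\|a\|\to\infty,\qquad|\cos(a^\top\theta_0)|\ge\tfrac12.
\end{equation}
Then $\kappa\asymp\|a\|^2$, and the following hold for some $c>0$.
\begin{itemize}
\item[(1)] $\sqrt n(\hat\theta_n^*-\theta_0)=\Delta_n-\beta_n+o_P(\|\beta_n\|)$ in Euclidean norm, where
\[
\beta_n=\frac{\cos(a^\top\theta_0)\tr(D^{-1})}{4\sqrt{en}}\,V^{-1}a,\qquad\|\beta_n\|^2\asymp\frac{\kappa p^2}n.
\]
\item[(2)] With probability tending to one, $d_n\ge2\Phi\big(c\sqrt{\kappa p^2/n}\big)-1$.
\item[(3)] If $\liminf\kappa^2p^3/n^2>0$, then with probability tending to one, $\tilde d_n\ge1-\exp(-c\kappa^2p^3/n^2)$.
\end{itemize}
\end{theorem}

\textit{Proof sketch of Theorem \ref{thm:lower}.} Differentiating \eqref{explicit} in the mean gives the bias $\beta_n$. This bias changes the fitted probability of $\{\ell_i=1\}$ by an amount of order $\kappa p/n$. The change enters all $p$ variances at once, which produces the second threshold.

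\medskip
The requirements on $a$ can be met at every $\theta_0$ when $p\to\infty$. Indeed, a vertex of the polytope $\{a:\|a\|_\infty\le1,\ a^\top\theta_0=0\}$ has at least $p-1$ entries equal to $\pm1$. Rescaling it gives any order $1\ll\kappa\lesssim p$. One may also fix $a=1_p$ in advance. The last requirement in \eqref{adm} then holds for $\sum_j\theta_{0j}$ in two thirds of each period.

For a unit vector $\alpha=\alpha_n$, define
\[
T_n(\alpha)=\frac{\sqrt n\,\alpha^\top(\hat\theta_n^*-\theta_0)}{(\alpha^\top V^{-1}\alpha)^{1/2}}.
\]

\begin{corollary}[Critical dimensions]\label{cor}
Under (A1)--(A5):
\begin{itemize}
\item[(1)] if $p^3=o(n)$, then $T_n(\alpha)\to N(0,1)$ in law for every deterministic sequence of unit vectors;
\item[(2)] if $p^3=o(n)$, then $d_n\to0$ in probability;
\item[(3)] if $p^5=o(n^2)$, then $\tilde d_n\to0$ in probability.
\end{itemize}
In the setting of Theorem \ref{thm:lower} with $\|a\|^2\asymp p$, each of the three implications is an equivalence.
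\end{corollary}

In that setting, suppose that $n^{1/3}\ll p\ll n^{1/2}$ and take $\alpha=a/\|a\|$. Then $|T_n(\alpha)|\to\infty$ in probability. So every interval of length $O_P(n^{-1/2})$ around $\alpha^\top\hat\theta_n^*$ has coverage tending to zero, even if it uses the correct standard error. The VB bridge for the same data satisfies Theorem \ref{thm:bridge}.

\section{An application to a Gaussian random-effects model}\label{sec:app}

Let $\theta\sim N(0,I_p)$, draw $(w_i,\ell_i)$ as in \eqref{aug}, and let
\begin{equation}\label{re}
v_i\mid w_i,\ell_i,\theta\sim N\Big(\theta,\frac{I_p}{2+\ell_i}\Big),\qquad
x_i\mid v_i,w_i,\ell_i,\theta\sim N\Big(v_i,\frac{1+\ell_i}{2+\ell_i}I_p\Big).
\end{equation}
The local latent variable is $(w_i,\ell_i,v_i)$. The label decides how a unit variance is divided between the random effect and the noise. Marginally $x_i\sim N(\theta,I_p)$, so
\[
\Pi=q^\ddagger=N\Big(\tilde\theta,\frac{I_p}{n+1}\Big),\qquad\tilde\theta=\frac1{n+1}\sum_{i=1}^nx_i.
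\]

This model is \eqref{aug} attached to the Gaussian location model, written in terms of $v_i=\{x_i+(1+\ell_i)y_i\}/(2+\ell_i)$. To check this, note that given $\ell_i$, the Gaussian vectors $v_i$ and $x_i-v_i$ are uncorrelated and have the variances in \eqref{re}. The change of variables does not involve $\theta$, so it leaves \eqref{elbo} unchanged. Theorem \ref{thm:lower} therefore applies whenever $\|\theta_0\|\lesssim p^{3/4}$ and \eqref{adm} holds. The next result gives finite-sample bounds.

\begin{proposition}\label{prop}
In model \eqref{re}, let $2\le p\le n$, and let $a\ne0$ have at least $p/2$ entries in $[-1,1]$. Let $q(\theta)$ range over Gaussian product laws, over all product laws, or over all laws on $\R^p$. In each case, the following hold for every data set.
\begin{itemize}
\item[(1)] If $\|a\|^2p\le n$ and $\cos(a^\top\tilde\theta)\ge1/2$, then
\[
\hat\theta_n^*=\tilde\theta-\lambda\frac pn\,a\qquad\text{for some }\lambda\in\Big[\frac1{400},\frac19\Big].
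\]
\item[(2)] $1+\sin(a^\top\hat\theta_n^*)\le Cn/(\|a\|^2p)$, where $C$ is an absolute constant.
\end{itemize}
\end{proposition}

Part (1) shows that the bias comes from making $\theta$ independent of the local variables. A richer family for $q(\theta)$ does not remove it.

Part (2) describes the range $\sqrt n\ll p\ll n$ when $a=1_p$. There the exact posterior estimates $\sum_j\theta_j$ consistently if $\|\theta_0\|_\infty$ is bounded. The VB estimate lies within $o(1)$ of the lattice $-\pi/2+2\pi\mathbb Z$, whatever the data are.

\begin{remark}\label{rem:source}
For every $a$, model \eqref{re} with $\theta_0=0$ satisfies (C1)--(C8) of \citet{YXW} and the additional assumptions of their corollaries. Its log-likelihood is quadratic with Hessian $-nI_p$, its score and prior are Gaussian, and both expected Hessians are constant. The centered complete-data Hessian is $-\sum_i(\ell_i-\E\ell_i)I_p$, so Hoeffding's lemma gives (C7) with $\tau_6=n^{-1/2}$. This has two consequences.

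First, \eqref{explicit} gives $G(q)\ge p/2$ when $\Sigma=I_p/n$, whereas their Lemma 4 asserts a bound of order $p\sqrt{p/n}$. Accordingly, the covariance $\diag(V)^{-1}$ in their Theorem 5(2) has to be replaced by $D^{-1}$, as \citet{HY} found in fixed dimension.

Second, their central limit theorem (Corollary 2) needs an extra hypothesis such as (A5). Fix $s>1/2$, and take $p=\lfloor n^{1/(2+2s)}\rfloor$ and $a=(p^s,0,\ldots,0)^\top$. Then $p^3=o(n)$, $\|a\|^2p=o(n)$ and $a^\top\tilde\theta=o_P(1)$. By Proposition \ref{prop}(1), the first coordinate of $\sqrt n(\hat\theta_n^*-\tilde\theta)$ is below $-1/401$ with probability tending to one. So the central limit theorem fails, and $s$ may be arbitrarily large. Corollary \ref{cor} proves their statement under (A1)--(A5).
\end{remark}

\section{Conclusion}\label{sec:con}

Under (A1)--(A5), the condition $p^3=o(n)$ is sufficient for the variational Bernstein--von Mises theorem and is necessary in the worst case. Two of its three powers of $p$ already appear in the bound for the VB bridge. The third is the largest possible order of $\kappa$. No additional smoothness of the observed likelihood can remove it, because the lower bound holds for every regular observed model.

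The lower bounds use latent variables designed for the purpose, and particular models may tolerate larger dimensions. The upper bounds are asymptotic and use global conditions, which exclude mixtures with label switching. It would be useful to find which commonly used augmentations attain the rate $\kappa p^2/n$, and whether reparametrizations that accelerate EM also reduce their VB bias.

\appendix

\section{Proof of Lemma \ref{lem:score}}

Taylor's formula with integral remainder, together with (A1) and (A2), gives
\begin{equation}\label{taylor}
\|R_g^\circ(\delta)\|_{\psi_1}\le K\|\delta\|^2,\qquad|\E R_g(\delta)|\le K\|\delta\|^3,\qquad\|\nabla\E R_g(\delta)\|\le K\|\delta\|^2.
\end{equation}
Marginal and conditional likelihood ratios have mean one, so
\begin{equation}\label{one}
\E\exp\{\delta^\top s_g+R_g(\delta)\}=\exp(\delta^\top H_g\delta/2).
\end{equation}
For a small constant $c$ and $\|\delta\|\le c$, \eqref{taylor} gives $\E e^{-R_g(\delta)}\le2$. The Cauchy--Schwarz inequality then yields
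\begin{equation}\label{mgf}
\E\exp(\delta^\top s_g/2)\le\sqrt2\exp(\delta^\top H_g\delta/4),\qquad\|\delta\|\le c.
\end{equation}
Thus $s_g$ has exponential moments, and we may expand \eqref{one} to second order at $\delta=0$. Since $\E R_g(\delta)=O(\|\delta\|^3)$, we obtain $\E s_g=0$ and $\E s_gs_g^\top=H_g$. Finally, apply \eqref{mgf} with $\delta=\pm cu/\{u^\top(H_g+I_p)u\}^{1/2}$.

\section{Proof of Lemma \ref{lem:chain}}

We use a standard chaining bound in moment form. Let $T$ be the product of two unit balls of $\R^p$. Let $X$ be a continuous process on $T$ with values in a Euclidean space, and suppose that $X(0)=0$ and
\[
\big\|\,\|X(t)-X(t')\|\,\big\|_{L^b}\le\|t-t'\|\varphi(b)\qquad\text{for all }b\ge2,
\]
where $\varphi(b)$ is nondecreasing and $\varphi(b)/b$ is nonincreasing. Then
\begin{equation}\label{chain}
\big\|\sup\nolimits_T\|X\|\,\big\|_{L^b}\le C\varphi(p+b).
\end{equation}
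Indeed, chain along nets of mesh $2^{-j}$. At level $j\ge1$ there are at most $e^{Cpj}$ links, each of length at most $C2^{-j}$. Taking moments of order $j(p+b)$ bounds the largest increment at that level by $C2^{-j}\varphi\{j(p+b)\}\le Cj2^{-j}\varphi(p+b)$. Summing over $j$ gives \eqref{chain}.

For a radius $h>0$, put $X_i(u,\delta)=u^\top\nabla R^\circ_{g,i}(h\delta)/h$ on $T$. These processes are i.i.d.\ and centered. By (A1), $\|X_i(t)-X_i(t')\|_{\psi_1}\le C\|t-t'\|$, uniformly in $h$. We apply \eqref{chain} to three processes:
\begin{itemize}
\item to $X_i$, with $\varphi(b)=Cb$;
\item to $n^{-1}\sum_iX_i$, with $\varphi(b)=C(\sqrt{b/n}+b/n)$, by Bernstein's inequality;
\item to $n^{-1/2}(X_1,\ldots,X_n)$, with $\varphi(b)=C(1+b/\sqrt n)$.
\end{itemize}
To justify the last choice, let $Y_1,\ldots,Y_n$ be independent with $\|Y_i\|_{\psi_1}\le1$. Each $|Y_i|$ is stochastically dominated by $\log2+(\zeta_{2i-1}^2+\zeta_{2i}^2)/2$, where $\zeta\sim N(0,I_{2n})$. Hence $(\sum_iY_i^2)^{1/2}$ is dominated by $\sqrt n+\|\zeta\|_4^2$. The norm $\|\zeta\|_4$ is $1$-Lipschitz and has mean at most $(6n)^{1/4}$. Gaussian concentration gives the bound $C(\sqrt n+b)$ in $L^b$.

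Now take $h=2^jr$ for $j\ge0$. On the shell $2^{j-1}r<\|\delta\|\le2^jr$, or on the ball $\|\delta\|\le r$ when $j=0$, we have $\omega(\delta)\ge ch(1+j)^2$. Since $\sum_j(1+j)^{-2}<\infty$, summing over shells gives
\[
\|\Gamma_i\|_{L^b}\le C(p+b),\qquad\|A\|_{L^2}\le C(r+r^2),\qquad\|B\|_{L^4}\le C(1+p/\sqrt n).
\]
The lemma follows because $p^2\le n$.

\section{Proof of Lemma \ref{lem:loc}}

Define
\[
\Lambda(\delta)=nP_n\{m(\theta_0+\delta)-m(\theta_0)\}+\log\frac{\nu(\theta_0+\delta)}{\nu(\theta_0)},
\]
and let $\mathbb H$ denote entropy. Up to a term that depends only on the data, the ELBO equals
\[
\mathcal L=\E_q\Lambda+\mathbb H(q)-\sum_i\E_q\KL\{q_i\|f(\cdot\mid x_i,\theta)\}.
\]

\textit{Step 1. A lower bound on the maximum.} Take $q=N(\theta_0,I_p/n)$ and $q_i=f(\cdot\mid x_i,\theta_0)$. Then
\[
\mathcal L=\frac p2\log\frac{2\pi e}n-\frac12\tr J+n\,\E\{\E_qP_n(R_m+R_k)\mid x\}+\E_q\log\frac{\nu(\theta)}{\nu(\theta_0)}.
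\]
By \eqref{taylor}, (A4) and (A5), the last three terms are $O_P(p)$. The KL terms in $\mathcal L$ are nonnegative, so
\begin{equation}\label{trial}
\E_{q^*}\Lambda+\mathbb H(q^*)\ge-\frac p2\log n-O_P(p).
\end{equation}

\textit{Step 2. An integral bound.} By (A4), the log prior ratio is at most $Kp^{3/4}\|\delta\|-\|\delta\|^2/(2K)$. Using (A3), and Lemma \ref{lem:chain} with $g=m$, we get
\[
\Lambda(\delta)/n\le-\|\delta\|^2/K+(\|P_ns_m\|+Kr)\|\delta\|+A\|\delta\|\omega(\delta).
\]
Here $\|P_ns_m\|$ and $A$ are $O_P(r)$. For $\|\delta\|\le n$, the last term is at most $CA(r^2+\|\delta\|^2)\log^2n$, and $A\log^2n=o_P(1)$. So with probability tending to one,
\[
\Lambda(\delta)\le-n\|\delta\|^2/(2K)+O_P(p)\qquad\text{uniformly over }\|\delta\|\le n.
\]
Likelihood ratios have mean one. Hence, for large $n$,
\[
\E\int_{\|\delta\|>n}e^{\Lambda(\delta)}d\delta\le\int_{\|\delta\|>n}e^{-\|\delta\|^2/(4K)}d\delta\le e^{-n^2/(8K)+Cp}.
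\]
Put $\Psi(\delta)=n\min\{\|\delta\|^2/(4K),1\}$. The last two displays give
\[
\log\int e^{\Psi+\Lambda}\,d\delta\le-\frac p2\log n+O_P(p).
\]

\textit{Step 3. The second moment.} Jensen's inequality gives $\E_{q^*}(\Psi+\Lambda)+\mathbb H(q^*)\le\log\int e^{\Psi+\Lambda}$. With \eqref{trial}, this yields $\E_{q^*}\min(\|\delta\|^2,4K)=O_P(r^2)$.

Write $M=\E_{q^*}\|\delta\|^2$. Since $q^*$ is Gaussian, $\E_{q^*}\|\delta\|^4\le3M^2$. The Paley--Zygmund inequality gives $q^*(\|\delta\|^2\ge M/2)\ge1/12$. Thus $\min(M/2,4K)=O_P(r^2)$. Since $r\to0$, we conclude that $M=O_P(r^2)$.

\section{Proof of Lemma \ref{lem:gap}}

Up to terms free of $\theta$,
\[
k(\theta)=-\tfrac12(w_1-a^\top\theta)^2-\tfrac12(1+\ell_1)\|y_1-\theta\|^2.
\]
Its Hessian is $-aa^\top-(1+\ell_1)I_p$, which does not depend on $\theta$. The centered Hessian is $-(\ell_1-\E\ell_1)I_p$. This gives (A1), (A2) and the formula for $U$. The order of $\kappa$ follows from (A3). If $\|a\|_\infty\le1$, then $J_{jj}\le K+3$.

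Since $k$ is quadratic,
\[
\E_qk(\theta)=k(\vartheta)-\tfrac12a^\top\Sigma a-\tfrac12(1+\ell_1)\tr\Sigma.
\]
Exponentiate and integrate over $z_1$. Under the parameter $\vartheta$, the label equals one with probability $\rho(a^\top\vartheta)$, because $\E\sin w=e^{-1/2}\sin t$ for $w\sim N(t,1)$. Substitution in \eqref{gap} gives \eqref{explicit}.

\section{Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:loc}, it suffices to work on the event $\{\E_{q^*}\|\delta\|^2\le L^2r^2\}$ for an arbitrary fixed $L$. Constants may depend on $L$. Under $q^*$, write $\delta_j=\mu_j+\sigma_j\zeta_j$ with $\zeta\sim N(0,I_p)$. Then $\|\mu\|\le Lr$. By the equivalence of Gaussian moments, every fixed moment of $\|\delta\|/r$ and of $\omega(\delta)/r$ under $q^*$ is bounded.

Lemma \ref{lem:chain} with $g=m$, together with \eqref{taylor} and (A4), gives
\begin{equation}\label{obs}
n^{-1}\nabla\Lambda(\delta)=V(\Delta_n/\sqrt n-\delta)+\varepsilon_0(\delta),\qquad\E_{q^*}\|\varepsilon_0\|^2=O_P(r^4).
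\end{equation}
From now on write $s=s_k$ and $R=R_k$, and let $\Gamma_i,A,B$ refer to $g=k$. Put $\|u\|_U=\{u^\top(U+I_p)u\}^{1/2}$, so that $\|u\|_U\le C\sqrt\kappa\|u\|$.

\medskip
\textit{Step 1. Exponential tilts.} For functions $h_i(z_i)$, let $E_i^h$ denote expectation under the density proportional to $f(z_i\mid x_i,\theta_0)e^{h_i(z_i)}$. Put $\bar E^h\phi=n^{-1}\sum_iE_i^h\phi_i$. The laws $f(\cdot\mid x_i,\theta_0+\mu)$ and $q_i^*$ correspond respectively to the tilts
\[
h_i'=\mu^\top s_i+R_i^\circ(\mu),\qquad h_i^*=\mu^\top s_i+\E_{q^*}R_i^\circ(\delta).
\]
Since $|R_i^\circ(\delta)|\le\Gamma_i\|\delta\|\omega(\delta)$, both are bounded in absolute value by
\[
W_i=C(r\|s_i\|+r^2\Gamma_i),
\]
which depends only on $(x_i,z_i)$. Lemma \ref{lem:score} and \eqref{kappa} give, for $b\ge2$,
\[
\big\|\,\|s\|\,\big\|_{L^b}^2\le Cb^2\tr(U+I_p)\le Cb^2p.
\]
Therefore $\|W_i\|_{\psi_1}\le C(p/\sqrt n+p^2/n)\to0$.

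If $|h_i|\le W_i$, the tilted law has density at most $Y_i=e^{W_i}E_i^0e^{W_i}\ge1$ with respect to the untilted law. Put $\Omega_i=4Y_i^2E_i^0Y_i^2$. By the Jensen and Cauchy--Schwarz inequalities, $\E\Omega_i^4\le256\,\E e^{32W_i}\le C$ for large $n$. For any $\phi$ and $\psi$,
\[
|\operatorname{Cov}_i^h(\phi,\psi)|\le\big\{E_i^0Y_i^2(\phi-E_i^h\phi)^2\big\}^{1/2}(E_i^0\psi^2)^{1/2}\le(E_i^0\Omega_i\phi^2)^{1/2}(E_i^0\psi^2)^{1/2},
\]
where we used $|E_i^h\phi|\le(E_i^0Y_i^2\phi^2)^{1/2}$. The same bound holds with $\phi$ and $\psi$ exchanged.

Define $|\phi|_0^2=\bar E^0\phi^2$ and $|\phi|_\Omega^2=\bar E^0\Omega\phi^2$. Suppose that $h$ and $\tilde h$ are bounded by $W$, and that $h-\tilde h=\psi_1+\psi_2$. Along the segment from $\tilde h$ to $h$, the derivative of a tilted mean is a covariance with $h-\tilde h$. Hence
\begin{equation}\label{tilt}
|(\bar E^h-\bar E^{\tilde h})\phi|\le|\phi|_0|\psi_1|_\Omega+|\phi|_\Omega|\psi_2|_0.
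\end{equation}

\medskip
\textit{Step 2. Uniform bounds.} There is a function $Z_n=O_P(1)$ of the observed data such that, simultaneously for all $u$ and $\delta$,
\begin{equation}\label{unif}
\begin{aligned}
|u^\top s|_\Omega&\le Z_n\|u\|_U,&
\|\bar E^0\nabla R^\circ(\delta)\|&\le Z_nr\,\omega(\delta),\\
|u^\top\nabla R^\circ(\delta)|_0&\le Z_n\|u\|\omega(\delta),\qquad&
|u^\top\nabla R^\circ(\delta)|_\Omega&\le Z_nn^{1/4}\|u\|\omega(\delta).
\end{aligned}
\end{equation}
For the first bound, note that $\bar E^0\Omega ss^\top$ is an average of i.i.d.\ matrices. By Lemma \ref{lem:score}, its mean is at most $C(U+I_p)$. Its expected squared Frobenius distance from that mean is at most $n^{-1}\E\Omega^2\|s\|^4\le Cp^2/n$.

For the other three bounds, use $\bar E^0\phi=\E(P_n\phi\mid x)$. They follow from
\[
\E A\le Cr,\qquad\E B^2\le C,\qquad\E\big(B^2\max_i\Omega_i\big)\le(\E B^4)^{1/2}(n\E\Omega_1^2)^{1/2}\le C\sqrt n,
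\]
by Markov's inequality for the corresponding conditional expectations. Because \eqref{unif} is uniform, it may be applied at data-dependent arguments.

Integrating along rays gives $|R^\circ(\delta)|_0\le Z_n\|\delta\|\omega(\delta)$. By Minkowski's inequality,
\begin{equation}\label{small}
|R^\circ(\mu)|_0+|\E_{q^*}R^\circ|_0=O_P(r^2).
\end{equation}
Let $h\in\{h',h^*\}$. Apply \eqref{tilt} with $\tilde h=0$, $\phi=u^\top\nabla R^\circ(\delta)$ and $\psi_1=\mu^\top s$. Using \eqref{taylor}, \eqref{unif}, \eqref{small} and $n^{1/4}r\le1$, we obtain, uniformly in $\delta$,
\begin{equation}\label{rem}
\|\bar E^h\nabla R(\delta)\|\le O_P(1)\big\{(\|\mu\|_U+r)\omega(\delta)+\|\delta\|^2\big\}.
\end{equation}

\medskip
\textit{Step 3. The conditional score.} The function $\delta\mapsto E_i^{h'}\{k_i(\theta_0+\delta)-k_i(\theta_0+\mu)\}$ is minus a KL divergence, so it is maximized at $\delta=\mu$. We may differentiate under the expectation, because $\|s_i\|+\Gamma_i$ is almost surely integrable under every tilt bounded by $W_i$. This gives
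\[
\bar E^{h'}\{s-U\mu+\nabla R(\mu)\}=0.
\]
By \eqref{rem} and $\|\mu\|_U\le C\sqrt\kappa\,r$, we have $\|\bar E^{h'}s-U\mu\|=O_P(\sqrt\kappa\,r^2)$. Next apply \eqref{tilt} with $\phi=u^\top s$, $\psi_1=0$ and $\psi_2=h^*-h'$. By \eqref{unif} and \eqref{small}, $\|(\bar E^{h^*}-\bar E^{h'})s\|=O_P(\sqrt\kappa\,r^2)$. Hence
\begin{equation}\label{cond}
\|\bar E^{h^*}s-U\mu\|=O_P(\sqrt\kappa\,r^2).
\end{equation}

\medskip
\textit{Step 4. The stationarity equations.} With the $q_i^*$ held fixed, $q^*$ maximizes $\E_qF+\mathbb H(q)$, where
\[
F(\delta)=\Lambda(\delta)+n\bar E^{h^*}\{k(\theta_0+\delta)-k(\theta_0)\}.
\]
The gradient of $F$ is continuous and has polynomial growth. Differentiating in $\mu$ and $\sigma_j$ gives
\begin{equation}\label{stat}
\E_{q^*}\nabla F=0,\qquad\E_{q^*}(\zeta_j\partial_jF)+1/\sigma_j=0.
\end{equation}
By \eqref{obs} and \eqref{rem},
\begin{equation}\label{grad}
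n^{-1}\nabla F(\delta)=V\Delta_n/\sqrt n+\bar E^{h^*}s-J\delta+\varepsilon(\delta),\qquad
\E_{q^*}\|\varepsilon\|^2\le O_P(1)(\|\mu\|_U+r)^2r^2.
\end{equation}
Insert \eqref{cond} and \eqref{grad} into the first equation of \eqref{stat}. The terms $U\mu$ cancel, leaving
\begin{equation}\label{mean}
\|\mu-\Delta_n/\sqrt n\|=O_P(\sqrt\kappa\,r^2).
\end{equation}
This is the assertion about $\hat\theta_n^*$.

Next, $\E\|\Delta_n\|_U^2=\tr\{(U+I_p)V^{-1}\}\le Cp$. Together with \eqref{mean}, this gives $\|\mu\|_U=O_P(r+\kappa r^2)$.

Put $\tau_j=nJ_{jj}\sigma_j^2$. The second equation of \eqref{stat} reads $(1-\tau_j)/\sigma_j=-n\E_{q^*}(\zeta_j\varepsilon_j)$. Squaring and summing over $j$ yields
\[
\sum_jJ_{jj}\frac{(1-\tau_j)^2}{\tau_j}\le n\E_{q^*}\|\varepsilon\|^2=O_P\Big(\frac{p^2}n+\frac{\kappa^2p^3}{n^2}\Big).
\]
We have $K^{-1}\le J_{jj}\le K$ and $\tau-1-\log\tau\le(1-\tau)^2/\tau$. Moreover,
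\[
2\KL\{q^*\|N(\vartheta,D^{-1}/n)\}=n\|D^{1/2}(\hat\theta_n^*-\vartheta)\|^2+\sum_j(\tau_j-1-\log\tau_j).
\]
Pinsker's inequality with $\vartheta=\hat\theta_n^*$ gives the bound on $\tilde d_n$. With $\vartheta=\theta_0+\Delta_n/\sqrt n$ it gives the bound on $d_n$, by \eqref{mean} and because $\kappa p/n\lesssim p^2/n\to0$.

\section{Proof of Theorem \ref{thm:lower}}

Conditions (A1)--(A5) hold by Lemma \ref{lem:gap}, so Lemma \ref{lem:loc} and \eqref{obs} apply. Keep the notation $\mu,\sigma_j,\tau_j$, and let $\Sigma$ be the covariance of $q^*$. Put $t=a^\top\hat\theta_n^*$, $t_0=a^\top\theta_0$, and
\begin{equation}\label{defs}
\eta=1-e^{-\tr\Sigma/2},\qquad
\gamma=\frac{\rho'(t)\eta}{1-\rho(t)\eta},\qquad
\hat\rho=\frac{\rho(t)(1-\eta)}{1-\rho(t)\eta}.
\end{equation}
By Lemma \ref{lem:loc}, the quantities $\eta$, $\gamma$ and $\hat\rho-\rho(t)$ are $O_P(r^2)$. From \eqref{explicit},
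\[
\nabla_\vartheta G=n\gamma a,\qquad\partial G/\partial\sigma_j=n\sigma_j(a_j^2+1+\hat\rho).
\]

\textit{Step 1. The stationarity equations.} The law $q^*$ maximizes $\E_q\Lambda+\mathbb H(q)-G(q)$. By \eqref{obs}, stationarity in the mean gives
\begin{equation}\label{lmean}
\mu=\Delta_n/\sqrt n-\gamma V^{-1}a+O_P(r^2).
\end{equation}
Since $\|a\|^2\le p$, we have $a^\top\Delta_n/\sqrt n=O_P(r)$ and $\|a\|r\le p/\sqrt n\to0$. Hence
\begin{equation}\label{lt}
t-t_0=-\gamma\,a^\top V^{-1}a+O_P(r)=o_P(1).
\end{equation}

Put $\chi=\hat\rho-\rho(t_0)$, which is $o_P(1)$, and $\xi_j=\sqrt n\,\E_{q^*}(\zeta_j\varepsilon_{0,j})$. By \eqref{obs}, $\sum_j\xi_j^2=O_P(p^2/n)=o_P(1)$. Recall that $J_{jj}=V_{jj}+a_j^2+1+\rho(t_0)$. Stationarity in $\sigma_j$, after multiplication by $\sigma_j$, gives
\begin{equation}\label{lvar}
1-\tau_j=\frac{\tau_j}{J_{jj}}\chi-\Big(\frac{\tau_j}{J_{jj}}\Big)^{1/2}\xi_j.
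\end{equation}
This is a quadratic equation for $\tau_j^{1/2}>0$ whose coefficients converge, uniformly in $j$, to those of $1-\tau_j=0$. Therefore $\max_j|\tau_j-1|=o_P(1)$.

\textit{Step 2. The location.} It follows that $n\tr\Sigma=\{1+o_P(1)\}\tr(D^{-1})\asymp p$. Also $\rho'(t_0)=\cos(t_0)/(2\sqrt e)$ is bounded away from zero. By \eqref{lt},
\begin{equation}\label{lgamma}
\gamma=\{1+o_P(1)\}\frac{\cos(t_0)\tr(D^{-1})}{4\sqrt e\,n}.
\end{equation}
Substitute this into \eqref{lmean}. We have $\|\beta_n\|\asymp\|a\|\sqrt n\,r^2$ and $\|a\|\to\infty$, so the remainder is negligible. This proves (1).

With probability tending to one, the two Gaussian laws defining $d_n$ have means at distance at least $\|\beta_n\|/(2\sqrt n)$ and covariances at most $CI_p/n$. Comparing their masses on a half-space bounded by the perpendicular bisector of the means proves (2).

\textit{Step 3. The variances.} We have $\chi=\{\rho'(t_0)+o_P(1)\}(t-t_0)+O_P(r^2)$. By \eqref{lt} and \eqref{lgamma}, with probability tending to one, $|\chi|\ge c\kappa r^2-O_P(r)$. Equation \eqref{lvar} then gives
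\[
\Big\{\sum_j(1-\tau_j)^2\Big\}^{1/2}\ge c\sqrt p\,|\chi|-C\|\xi\|\ge c\,\frac{\kappa p^{3/2}}n-O_P\Big(\frac p{\sqrt n}\Big).
\]
The last term is $o_P(1)$, so it is negligible under the hypothesis of (3).

For every $\vartheta$, the Hellinger affinity between $q^*$ and $N(\vartheta,D^{-1}/n)$ is at most
\[
\prod_j\Big(\frac{2\sqrt{\tau_j}}{1+\tau_j}\Big)^{1/2}\le\exp\Big\{-c\sum_j(1-\tau_j)^2\Big\},
\]
where the inequality holds once all $\tau_j\in[1/2,2]$. The TV distance is at least one minus the affinity. This proves (3).

\section{Proof of Corollary \ref{cor}}

Each growth condition implies $p^2=o(n)$. By Lemma \ref{lem:score}, (A3) and Lyapunov's theorem, $\alpha^\top\Delta_n/(\alpha^\top V^{-1}\alpha)^{1/2}\to N(0,1)$ in law. The three implications now follow from Theorem \ref{thm:upper} and $\kappa\lesssim p$.

For the converses we have $\kappa\asymp p$. Suppose that $p^3/n$ is bounded away from zero along a subsequence. Then Theorem \ref{thm:lower}(2) excludes $d_n\to0$. For $\alpha=a/\|a\|$, we have $|\alpha^\top\beta_n|\asymp\|\beta_n\|\asymp\sqrt{p^3/n}$. By Theorem \ref{thm:lower}(1), along a further subsequence $T_n(\alpha)$ either diverges or converges to a normal law with nonzero mean. Finally, if $p^5/n^2$ is bounded away from zero along a subsequence, Theorem \ref{thm:lower}(3) excludes $\tilde d_n\to0$.

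\section{Proof of Proposition \ref{prop}}

A law $q$ with $\KL(q\|\Pi)<\infty$ has a mean $\vartheta$ and a covariance $\Sigma$. By \eqref{explicit}, the gap depends on $q$ only through these. Given $\vartheta$ and $\Sigma$, the divergence $\KL(q\|\Pi)$ is uniquely minimized by $N(\vartheta,\Sigma)$, which is a product law whenever $q$ is. In all three cases, $q^*$ is therefore Gaussian and minimizes
\[
\frac{n+1}2\big(\|\vartheta-\tilde\theta\|^2+\tr\Sigma\big)-\frac12\log\det\Sigma+G,
\]
over either diagonal or arbitrary positive definite $\Sigma$. The minimum is attained, since the objective is continuous and coercive. With $t=a^\top\hat\theta_n^*$ and the notation \eqref{defs}, stationarity gives
\[
\hat\theta_n^*=\tilde\theta-\frac n{n+1}\gamma a,\qquad\Sigma^{-1}=(2n+1+n\hat\rho)I_p+nQ,
\]
where $Q=\diag(aa^\top)$ for the product families and $Q=aa^\top$ otherwise.

Since $0\le\hat\rho\le1$, all eigenvalues of $\Sigma^{-1}$ are at least $2n$, and at least $p/2$ of them are at most $5n$. Hence $p/(10n)\le\tr\Sigma\le p/(2n)$. Using $p\le n$ and $|\rho'|\le1/(2\sqrt e)$, we get
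\[
\frac p{25n}\le\eta\le\frac p{4n},\qquad|\gamma|\le\frac p{9n}.
\]

Under the hypotheses of (1), $|t-a^\top\tilde\theta|\le\|a\|^2|\gamma|\le1/9$. Thus $\cos t\ge7/18$, so $\rho'(t)\ge1/10$ and $\gamma\ge p/(250n)$. Since $n/(n+1)\ge2/3$, part (1) follows.

For (2), choose $t'\in-\pi/2+2\pi\mathbb Z$ with $|t'-a^\top\tilde\theta|\le\pi$. Compare $q^*$ with the Gaussian law that has the same covariance and mean $\tilde\theta+(t'-a^\top\tilde\theta)a/\|a\|^2$. Since $t'$ minimizes $\rho$, optimality of $q^*$ gives
\[
\frac{(n+1)\pi^2}{2\|a\|^2}\ge n\log\frac{1-\rho(t')\eta}{1-\rho(t)\eta}\ge n\eta\{\rho(t)-\rho(t')\}\ge\frac{p\,(1+\sin t)}{50\sqrt e}.
\]
This proves (2).

\begin{thebibliography}{99}

\bibitem[Blei et al.(2017)]{Blei}
Blei, D.~M., Kucukelbir, A. and McAuliffe, J.~D. (2017). Variational inference: A review for statisticians. \emph{J. Amer. Statist. Assoc.}, 112, 859--877.

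\bibitem[Dempster et al.(1977)]{DLR}
Dempster, A.~P., Laird, N.~M. and Rubin, D.~B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B}, 39, 1--38.

\bibitem[Han and Yang(2019)]{HY}
Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

\bibitem[He and Shao(2000)]{HS}
He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.}, 73, 120--135.

\bibitem[Kasprzak et al.(2022)]{KGB}
Kasprzak, M.~J., Giordano, R. and Broderick, T. (2022). How good is your Gaussian approximation of the posterior? Finite-sample computable error bounds for a variety of useful divergences. arXiv:2209.14992.

\bibitem[Katsevich(2023)]{Kat}
Katsevich, A. (2023). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

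\bibitem[Katsevich and Rigollet(2023)]{KR}
Katsevich, A. and Rigollet, P. (2023). On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168.

\bibitem[Meng and van Dyk(1997)]{MvD}
Meng, X.-L. and van Dyk, D. (1997). The EM algorithm---an old folk-song sung to a fast new tune. \emph{J. Roy. Statist. Soc. B}, 59, 511--567.

\bibitem[Panov and Spokoiny(2015)]{PS}
Panov, M. and Spokoiny, V. (2015). Finite sample Bernstein--von Mises theorem for semiparametric problems. \emph{Bayesian Anal.}, 10, 665--710.

\bibitem[Portnoy(1988)]{Portnoy}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.}, 16, 356--366.

\bibitem[Sheng et al.(2025)]{Sheng}
Sheng, S., Wu, B., Gonz\'alez-Sanz, A. and Nutz, M. (2025). Stability of mean-field variational inference. arXiv:2506.07856.

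\bibitem[Spokoiny(2014)]{Spok}
Spokoiny, V. (2014). Bernstein--von Mises theorem for growing parameter dimension. arXiv:1302.3430.

\bibitem[Tan and Nott(2013)]{TN}
Tan, L.~S.~L. and Nott, D.~J. (2013). Variational inference for generalized linear mixed models using partially noncentered parametrizations. \emph{Statist. Sci.}, 28, 168--188.

\bibitem[Wang and Titterington(2005)]{WT}
Wang, B. and Titterington, D.~M. (2005). Inadequacy of interval estimates corresponding to variational Bayesian approximations. In \emph{Proceedings of AISTATS 2005}.

\bibitem[Wang and Blei(2019)]{WB}
Wang, Y. and Blei, D.~M. (2019). Frequentist consistency of variational Bayes. \emph{J. Amer. Statist. Assoc.}, 114, 1147--1161.

\bibitem[Yan et al.(2025)]{YXW}
Yan, J., Xu, P. and Wang, T. (2025). Variational Bernstein--von Mises theorem with increasing parameter dimension. arXiv:2508.02585.

\bibitem[Zhang and Yang(2023)]{ZY}
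Zhang, Y. and Yang, Y. (2023). Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.

\bibitem[Zhong et al.(2025)]{ZMS}
Zhong, C., Mukherjee, S. and Sen, B. (2025). Variational inference for latent variable models in high dimensions. arXiv:2506.01893.

\end{thebibliography}
\end{document}
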